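# Full-Grid Conformal Prediction for Time-Dependent PDEs at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate for a time-dependent PDE is calibrated at one time and deployed at a later one. On a grid with $p$ points, the two input laws can separate exponentially fast in $p$, and weighted conformal prediction then needs exponentially many calibration samples. We show that this cost can be avoided when the true time step is local, even if the surrogate is not. Our method assembles exact samples of the test law from patches of calibration fields and has finite-sample coverage simultaneously at all grid points. For nonlinear bi-Lipschitz schemes with stationary Gaussian initial data, we determine the optimal calibration size. Its exponent in $p$ is $(\Lambda-1)_+$, where $\Lambda$ is the largest energy growth of a large localized disturbance between the two times. For scalar linear schemes, calibration is therefore subpolynomial exactly when no Fourier mode is amplified. We also obtain polynomial bounds under grid refinement, and pointwise coverage in function space between mutually singular laws.

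## 1 Introduction

Learned surrogates replace expensive PDE solvers in many applications. Their users need an error band that holds over the whole domain, at the time when the surrogate is actually used. Conformal prediction (CP) [1] provides such bands if calibration and test data are exchangeable. For a time-dependent PDE they are not, since the law of the solution evolves.

**The cost of a large grid.** Stiller, Schneider and Hüllermeier [2] asked when per-step guarantees survive this shift. They showed that weighted conformal prediction (WCP) [3] is valid for linear schemes with Gaussian data. They also found two obstacles. For a simple drift, the total variation distance between the input laws tends to one exponentially fast in the number $p$ of grid points. For the heat equation in function space, the laws are mutually singular. They concluded that calibration should be confined to a coarse grid or a small region, and left nonlinear equations open.

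**Why existing methods fall short.** WCP protects against every relation between input and output, including those in which one output value depends on all $p$ inputs. Any method with that property has exponential cost (Proposition 4.1). A differential equation has more structure: in one step of an explicit scheme, each output value depends on a few neighbouring inputs. Simply computing the weights on a subregion does not exploit this correctly. Neural operators are nonlocal, and the resulting coverage can be close to zero (Section 5).

**Contributions.**

1. We introduce *patchwork CP*. It has finite-sample coverage on the full grid for every unknown local dynamics and every surrogate (Theorem 4.2).
2. We determine the minimax exponent of the calibration size for nonlinear schemes. It is $(\Lambda-1)_+$, where $\Lambda$ is a transient growth factor of the scheme (Theorem 4.3). This is our main result. In the drift example of [2], the cost falls from exponential in $p$ to $p^{o(1)}$.
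3. We treat grid refinement at fixed physical times (Theorems 4.5 and 4.6). For the heat equation, $O(p\log^2p)$ samples give finite simultaneous bands. Pointwise bands need a number of samples that is independent of the resolution, and they exist in function space.

## 2 Related work

**CP for neural operators.** Most guarantees assume exchangeable data; see [4] for a recent example. Le, Nguyen and Lin [5] normalize scores by the residual of a known equation, and under shift they bound the coverage loss by drift terms in the manner of [6]. The closest work is [2], whose setting and maximum-error score we adopt.

**The price of covariate shift.** Park et al. [7] calibrate by rejection sampling of whole inputs. Pournaderi [8] proves that the $\chi^2$-divergence of the shift is an unavoidable price when the conditional law of the score is unrestricted. Chatterjee and Diaconis [9] relate the cost of importance sampling to the exponential of the Kullback–Leibler divergence. In our main setting both quantities are exponential in $p$.

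**Exploiting locality.** The block particle filter of Rebeschini and van Handel [10] resamples spatial blocks separately. It has dimension-free error for local marginals, with a bias from the block boundaries. In reinforcement learning, Hallak et al. [11] use factored dynamics for off-policy evaluation, and Pitis et al. [12] recombine independent parts of observed transitions. We take the idea of recombination from these works. Our problem differs in that the stencils overlap, so the dynamics does not split into independent parts, and coverage must be exact for an event involving every site.

**Borrowed tools.** We use the Metropolis independence sampler [13] and the shifted partitions of Hochbaum and Maass [14]. The lower bound adapts Chaum's protocol for hiding a bit with keys shared between neighbours [15]. Transient energy growth is a classical notion in hydrodynamic stability [16].

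## 3 Background

### 3.1 Conformal prediction

We use one fact about ranks. If $T_0,\dots,T_m$ are i.i.d. and $T^{(j)}$ is the $j$-th largest of $T_1,\dots,T_m$, then
$$\mathbb P(T_0>T^{(j)})\le \frac{j}{m+1}. \tag{1}$$
Under covariate shift, calibration inputs have law $P$ and test inputs have law $Q$. WCP assumes that $dQ/dP$ is known and is then valid for every conditional law of the output. We likewise take $P$ and $Q$ as known, as does Proposition 4.2 of [2]. Section 4.5 treats estimated laws.

### 3.2 PDEs as local maps

Let $V=(\mathbb Z/M\mathbb Z)^d$ and $p=M^d$. A state is a field $u\in(\mathbb R^\nu)^V$. Fix $r\ge1$, and call $x+[-r,r]^d$ the *stencil* of $x$. A measurable map $f$ on states is *$r$-local* if each $f(u)_x$ depends only on the values of $u$ on the stencil of $x$.

Proposition 4.1 and Section 4.3 use the following model for the shift.

**Assumption 3.1.**

(a) The scheme $\Phi$ applies one $r$-local rule at every site. There is a constant $C$ such that, on every torus of side at least $2r+1$,
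$$C^{-1}\|u-v\|_2\le\|\Phi(u)-\Phi(v)\|_2\le C\|u-v\|_2 .$$

(b) The initial law $P_0$ is centred, stationary and Gaussian. Its spectral density $\hat\Sigma(\theta)$, $\theta\in(\mathbb R/2\pi\mathbb Z)^d$, is continuous, positive definite and independent of $M$.

(c) For fixed integers $0\le t_0<t_1$, we have $P=\Phi^{t_0}_\#P_0$ and $Q=\Phi^{t_1}_\#P_0$. We write $k=t_1-t_0$.

Part (a) holds for every explicit Euler step $u+\delta F(u)$ with $F$ local, translation invariant and $\delta\operatorname{Lip}(F)<1$. Part (b) includes white noise and Matérn fields at a fixed mesh width.

## 4 Patchwork CP for time-dependent PDEs

### 4.1 Problem setting

Fix $\alpha\in(0,\frac12]$. We observe $n$ pairs $(X^i,Y^i)$, where the $X^i$ are i.i.d. from $P$ and $Y^i=f(X^i)$. The test input $Z\sim Q$ is independent of them.

The true step $f$ is $r$-local and otherwise unknown. It may be discontinuous and may vary from site to site. The main case is $f=\Phi$, but as in WCP the guarantee must hold for every admissible $f$. The surrogate $G$ is any measurable map, and the score is
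$$S(u)=\|f(u)-G(u)\|_\infty .$$
Let $q_\beta$ be the $\beta$-quantile of $S(Z)$.

A *rule* knows $P,Q,G$ and $r$. From the pairs, $Z$ and independent randomness it computes a radius $\hat q\in[0,\infty]$, and it reports the band $G(Z)\pm\hat q$. For $0<\eta<\alpha$, we call the rule

- *valid* if $\mathbb P(S(Z)\le\hat q)\ge1-\alpha$ for every $r$-local $f$;
- *$\eta$-tight* if $\mathbb P(\hat q\le q_{1-\alpha+\eta})\ge1-\eta$ for every $r$-local $f$.

Tightness compares the band with the oracle band at almost the same level. It excludes both frequent infinite bands and Bonferroni corrections. Let $n^*(M,\eta)$ be the least $n\ge1$ for which every surrogate admits a valid, $\eta$-tight rule.

Without locality, the exponential cost found in [2] applies to all methods and all schemes in our class.

**Proposition 4.1.** *Under Assumption 3.1, suppose that the marginals of $P$ and $Q$ on some fixed cube have different limits as $M\to\infty$. There is $c>0$ such that, for large $M$, any rule with coverage $1-\alpha$ for all measurable $f$ satisfies*
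$$\mathbb P(\hat q=\infty)\ge1-\alpha-(n+1)e^{-cp}\qquad\text{for every }f.$$

*Proof sketch.* A spatial average separates $P$ from $Q$, and $f$ can be changed on the side that calibration never sees. See Appendix A.1.

### 4.2 Coverage guarantees on the full grid

Place $J=\lfloor M/(L+R)\rfloor^d\ge1$ cubes of side $L>2r$ in $V$, with at least $R\ge0$ sites between neighbouring cubes. We call them *blocks*. A site is *interior* if its stencil lies in a block. The fraction of interior sites is
$$\pi=J(L-2r)^d/p .$$

Split the calibration pairs into $m$ equal batches. Within a batch, give each block a fixed list of $N$ pairs. The lists are either *shared*, so that $n=mN$, or *disjoint*, so that $n=mJN$.

**Algorithm 1 (Patchwork CP).** For each batch, compute a score $T$ as follows.

1. Translate all blocks by one uniformly random element of $V$. Call the results $B_1,\dots,B_J$.
2. Build a field $U$ block by block. For $a=1,\dots,J$:
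   - Let $g_a$ be the conditional density under $Q$ on $B_a$, given the values of $U$ on the earlier blocks. Draw $y\sim g_a$.
   - For each $i$ in the list of block $a$, let $g_{a,i}$ be the conditional density of $X^i_{B_a}$, given $X^i$ on the earlier blocks whose lists contain $i$. Replace $y$ by $y'=X^i_{B_a}$ with probability
   $$\min\Big\{1,\ \frac{g_a(y')\,g_{a,i}(y)}{g_a(y)\,g_{a,i}(y')}\Big\}.$$
   - Set $U_{B_a}=y$. The last accepted index $i(a)$, if there is one, is the *donor* of the block.
3. Draw the remaining values of $U$ from their conditional law under $Q$.
4. If some block has no donor, set $T=\infty$. Otherwise set
$$T=\max_a\ \max_{x\text{ interior to }B_a}\big\|Y^{i(a)}_x-G(U)_x\big\|_\infty .$$

Return the $j$-th largest of the $m$ scores as $\hat q$, where $j=\lfloor\pi\alpha(m+1)\rfloor$. If $j=0$, return $\infty$.

The surrogate is evaluated on the assembled field $U$, while the labels come from the donors. This is why $G$ may be nonlocal.

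**Theorem 4.2.** *Let $P$ and $Q$ be any laws with positive densities. Let $\rho$ be the probability that some block of a given batch has no donor.*

(i) *Algorithm 1 is valid.*

(ii) *For every $q$, we have $\mathbb P(\hat q>q)\le\mathbb P\big(\mathrm{Bin}(m,\vartheta)\ge j\big)$, where $\vartheta=\min\{1,Q(S>q)+\rho\}$.*

(iii) *If $\pi\ge1-\eta/4$, $\rho\le\eta/4$ and $m\ge8\eta^{-2}\log(1/\eta)$, the algorithm is $\eta$-tight.*

*Proof sketch.* The field $U$ has exactly the law $Q$ and is independent of the translation. Locality gives its true label at every interior site. The site with the largest error is interior with probability $\pi$, and the choice of $j$ compensates for this. See Appendix A.2.

### 4.3 Effect of the grid size

Let $\Sigma$ be the covariance operator on $\ell^2(\mathbb Z^d;\mathbb R^\nu)$ with symbol $\hat\Sigma$, and put $|u|_\Sigma^2=\langle u,\Sigma^{-1}u\rangle$. For white noise this is the usual energy. Define the *growth factor*
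$$\Lambda=\sup_{W\subset\mathbb Z^d\text{ finite}}\ \ \limsup_{\operatorname{supp}u\subset W,\ |u|_\Sigma\to\infty}\ \frac{|\Phi^k(u)-\Phi^k(0)|_\Sigma^2}{|u|_\Sigma^2}. \tag{2}$$
By Assumption 3.1, $0<\Lambda<\infty$.

**Theorem 4.3.** *Under Assumption 3.1,*
$$\lim_{\eta\downarrow0}\ \limsup_{M\to\infty}\ \frac{\log n^*(M,\eta)}{\log p}=(\Lambda-1)_+ .$$
*For every fixed $\eta$, patchwork CP is valid and $\eta$-tight with $p^{(\Lambda-1)_++o(1)}$ pairs. The lower bound holds even if $f$ is known to be translation invariant.*

*Proof sketch.* A typical test field contains local excursions that started with energy up to $2\log p$. To appear already at calibration time, such an excursion needs initial energy up to $2\Lambda\log p$. The likelihood ratio on a block is therefore at most $p^{(\Lambda-1)_++o(1)}$, and that many proposals produce a donor. If $\Sigma$ has infinite range, we run the algorithm conditionally on a small Gaussian component that carries the long correlations.

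For the lower bound, we take a pattern that occurs in most test fields and in no calibration field. We then construct local maps that reveal a hidden bit only where the whole pattern is present. This bit determines the correct radius. See Appendices A.3–A.5.

**Corollary 4.4.** *Under Assumption 3.1, let $\Phi(u)=Au+F(u)$, where $A$ is a local convolution with symbol $\hat A$ and $F$ is a bounded local rule. Then*
$$\Lambda=\max_\theta\big\|\hat\Sigma(\theta)^{-1/2}\hat A(\theta)^k\hat\Sigma(\theta)^{1/2}\big\|^2,$$
*and Theorem 4.3 also holds with $\liminf$ in place of $\limsup$. For scalar equations, $\Lambda=\max_\theta|\hat A(\theta)|^{2k}$. In that case $n^*(M,\eta)=p^{o(1)}$ for all $\eta$ if and only if the von Neumann condition $\max_\theta|\hat A(\theta)|\le1$ holds.*

The proof is in Appendix A.6.

### 4.4 Grid refinement and function space

Assumption 3.1 describes a growing domain, or a fine grid with rough data. We now fix the domain and the two physical times, and refine the mesh. The first result covers laws whose spectra decay polynomially.

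**Theorem 4.5.** *Let $P=\mathcal N(0,\Sigma_P)$ and $Q=\mathcal N(0,\Sigma_Q)$, not necessarily stationary. Suppose that, for a constant $C_1$,*
$$p^{-C_1}I\preceq\Sigma_Q\preceq C_1\Sigma_P,\qquad \Sigma_P\preceq p^{C_1}I .$$
*Then $n^*(M,\eta)\le p^{C}$ for large $M$, where $C$ depends only on $C_1,\eta,r,d,\nu$.*

*Proof sketch.* With disjoint lists, the likelihood ratio on each block is polynomially bounded outside a negligible set. See Appendix A.7.

Diffusion makes the spectrum decay much faster. To cover it, we calibrate each site separately. Let $u$ be a smooth scalar function on $(\mathbb R/2\pi\mathbb Z)^d$. For a mesh width $0<h\le1/r$, let $\mathcal J_hu(x)$ be the vector of values of $u$ on $x+h\{-r,\dots,r\}^d$. For $h=0$, let
$$\mathcal J_0u(x)=(\partial^\gamma u(x))_{\gamma\in\{0,\dots,2r\}^d}.$$
The labels are $f(u)(x)=f_x(\mathcal J_hu(x))$ with unknown measurable $f_x$. For $h=0$, this is a nonlinear differential operator on function space, such as the right-hand side of a PDE or its Euler step.

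**Theorem 4.6.** *Let $P$ and $Q$ be centred stationary Gaussian laws whose Fourier variances $a_\omega,b_\omega$ ($\omega\in\mathbb Z^d$) are positive and decay faster than any power. There is a constant $C$, independent of $h\in[0,1/r]$, with the following property. For $\beta,\eta\in(0,\frac12]$, a set of $C\beta^{-C}\log(1/\eta)$ pairs yields radii $\hat q_x$ such that, for every $f$, $G$ and $x$:*

(i) *the error $|f(Z)(x)-G(Z)(x)|$ is at most $\hat q_x$ with probability at least $1-\beta$;*

(ii) *with probability at least $1-\eta$, $\hat q_x$ is at most the $(1-\beta/2)$-quantile of this error.*

*If $b_\omega\le a_\omega$ for all $\omega$, then $C\beta^{-1}\log(1/\beta)\log(1/\eta)$ pairs suffice.*

*Proof sketch.* Use a single block, the stencil. Polynomial interpolation shows that its two covariance matrices are comparable uniformly in $h$. See Appendix A.8.

Taking $\beta=\alpha/p$ and replacing $\eta$ by $\eta/p$ gives simultaneous coverage on $p$ points, with a band that is finite with probability at least $1-\eta$.

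### 4.5 Extensions of the framework

**Estimated laws.** Run Algorithm 1 with estimates $\hat P,\hat Q$ obtained from independent data. It would be exactly valid if these were the true laws. Its coverage, given the estimates, is therefore at least
$$1-\alpha-d_{\rm TV}(P^{\otimes n},\hat P^{\otimes n})-d_{\rm TV}(Q,\hat Q).$$
For Gaussian laws fitted by sample moments to $m_0\ge 4\nu p$ unlabelled snapshots, the expected Kullback–Leibler error is $O(p^2/m_0)$. By Pinsker's inequality, the expected coverage loss is $O(p\sqrt{n/m_0})$.

**Approximate locality.** Suppose $f$ is uniformly within $\varepsilon$ of an $r$-local map. Replacing $f$ by that map changes every finite score by at most $\varepsilon$. Hence the radius $\hat q+2\varepsilon$ has coverage $1-\alpha$.

## 5 Examples

**Drift.** For $\partial_tu=c$ with white-noise data, [2] shows that the weights of WCP degenerate exponentially in $p$. Here $\Lambda=1$, so $p^{o(1)}$ pairs give tight bands on the full grid.

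**Weights on a subregion.** In the same example, take $P=\mathcal N(0,I)$, $Q=\mathcal N(\mathbf 1,I)$ and $G(u)_x=f(u)_x+\bar u$, where $\bar u$ is the spatial mean. Calibration errors are of order $p^{-1/2}$, while test errors are close to $1$. With weights computed from a single site, the WCP radius is finite with probability tending to one as $n\to\infty$. A finite radius equals one of the calibration errors. The coverage thus tends to zero as $p\to\infty$ and then $n\to\infty$.

**Unstable equations.** Consider $\partial_tu=a\,\partial_x^2u+cu$ with $a<0\le c$, discretized by centred differences and explicit Euler steps. Corollary 4.4 gives
$$\Lambda=\big(1+\delta(c+4|a|/h^2)\big)^{2k}.$$
For the values $a=-0.0075$, $c=0.5$ and $h=2\pi/48$ used in [2], and a time lag $k\delta=0.1$, the exponent is at most $0.57$. It grows exponentially with the lag, and no rule avoids this.

**Nonlinear equations.** With white-noise data, every scheme in Assumption 3.1 that does not increase $\|u\|_2$ has exponent zero. For $\partial_tu=\Delta u+c\max(u,0)$ with $c>0$ and a small Euler step, $\Lambda=(1+c\delta)^{2k}$. Indeed, the scheme has Lipschitz constant $1+c\delta$, and wide nonnegative bumps approach this growth.

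**Singular laws.** Take the periodic heat equation in one dimension with initial covariance $(I-\Delta)^{-1}$, at two distinct positive times. As in Theorem 4.1 of [2], the two laws are mutually singular. Theorem 4.6 applies with $b_\omega\le a_\omega$. It gives pointwise coverage in function space, and simultaneous coverage on a grid from $O(p\log^2p)$ pairs.

## 6 Limitations

The predicted step must be local or nearly so. This excludes a diffusion step of fixed duration as the mesh width tends to zero. The method needs the input laws, and their conditional densities may be hard to compute for nonlinear schemes.

Theorem 4.3 concerns a fixed number of steps and globally bi-Lipschitz schemes, so polynomial nonlinearities must be truncated. It identifies only the exponent of $p$. The remaining factors can be exponential in the block volume, which grows with $t_1$ and $1/\eta$.

For the heat equation under refinement, our simultaneous bands use a union bound. Whether tight bands have polynomial cost there is open. We report no numerical experiments.

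## 7 Discussion

For local dynamics, the distance between the two laws of the whole field does not determine the cost of conformal prediction. Those laws can be exponentially far apart while calibration remains subpolynomial. The exponent is set by the rarest local event that a test field typically contains, and hence by how much the scheme amplifies disturbances. The optimal dependence on $\eta$, and the exponent for schemes with superlinear terms, remain to be found.

## A Proofs

### A.1 Proof of Proposition 4.1

Choose a bounded Lipschitz function of the values on the cube whose limiting means under $P$ and $Q$ differ. Average it over all translations. At either time, this average is a $Cp^{-1/2}$-Lipschitz function of a standard Gaussian vector.

A $K$-Lipschitz function of such a vector exceeds its mean by $s$ with probability at most $e^{-s^2/2K^2}$ [17, Theorem 5.6]. Thresholding the average between the two means therefore gives a set $E$ with $P(E)\le e^{-cp}$ and $Q(E^c)\le e^{-cp}$.

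Let $f_s$ be $f$ with $s\mathbf 1_E$ added to every coordinate. The calibration data under $f$ and $f_s$ agree with probability at least $1-ne^{-cp}$. Coverage for $f_s$ implies that, with data generated by $f$,
$$\mathbb P\big(\hat q\ge s-S(Z)\big)\ge1-\alpha-(n+1)e^{-cp}.$$
Let $s\to\infty$. ∎

### A.2 Proof of Theorem 4.2

**The law of $U$.** Fix a batch and condition on the translation. Condition also on all input values inspected, and all auxiliary randomness used, before block $a$. Since the lists are fixed, the proposals $X^i_{B_a}$ are then independent with densities $g_{a,i}$, and $g_a$ is determined.

Suppose the current value has density $g_a$. An accepted move from $y$ to $y'$ then has density
$$\min\{g_a(y)g_{a,i}(y'),\ g_a(y')g_{a,i}(y)\}.$$
This is symmetric in $y$ and $y'$, so the step preserves $g_a$. Hence $U_{B_a}$ has conditional density $g_a$. By induction and step 3, $U\sim Q$ given the translation. In particular, $U$ is independent of the translation.

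This argument also applies when the $X^i$ are independent with different known laws.

**Coverage.** Let $T^\circ$ be the maximum of $\|f(U)_x-G(U)_x\|_\infty$ over the interior sites. If $x$ is interior to a block with donor $i$, then $U$ and $X^i$ agree on the stencil of $x$, so $f(U)_x=Y^i_x$. Thus $T=T^\circ$ when all blocks have donors, and $T\ge T^\circ$ always.

Given $U$, a fixed site of maximal error is interior with probability $\pi$. Therefore
$$\mathbb P(T^\circ>q)\ge\pi\,Q(S>q)\qquad\text{for all }q .$$
Assume $j\ge1$, since otherwise $\hat q=\infty$. Let $q^\circ\le\hat q$ be the $j$-th largest of the i.i.d. variables $T_1^\circ,\dots,T_m^\circ$, and let $T_0^\circ$ be an independent copy. By (1),
$$\mathbb P(S(Z)>\hat q)\le\mathbb P(S(Z)>q^\circ)\le\frac{\mathbb P(T_0^\circ>q^\circ)}{\pi}\le\frac{j}{\pi(m+1)}\le\alpha .$$

**Tightness.** If all blocks have donors, then $T\le S(U)$. Hence $\mathbb P(T>q)\le Q(S>q)+\rho$. The event $\hat q>q$ requires at least $j$ scores above $q$, which proves (ii).

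For (iii), take $q=q_{1-\alpha+\eta}$. Then $\vartheta\le\alpha-3\eta/4$. Since $m\eta\ge4$,
$$j\ge m(\alpha-\eta/4)-1\ge m(\alpha-\eta/2).$$
Hoeffding's inequality bounds the binomial tail by $e^{-m\eta^2/8}\le\eta$. ∎

All our bounds on $\rho$ use the following observation.

**Lemma A.1.** *Suppose that $\int_{\mathcal Y}g_a\ge\frac12$ and that $g_a\le Kg_{a,i}$ on the set $\mathcal Y$. Then proposal $i$ replaces any given $y\in\mathcal Y$ with probability at least $1/(2K)$.*

*Proof.* This probability is
$$\int\min\Big\{g_{a,i}(y'),\ g_a(y')\,\frac{g_{a,i}(y)}{g_a(y)}\Big\}\,dy'.$$
For $y'\in\mathcal Y$, both terms are at least $g_a(y')/K$. ∎

### A.3 Densities on a block

Throughout A.3–A.5, $\varepsilon\in(0,\frac1{100})$ is fixed, $M$ is large, and $\ell=\sqrt{2\log p}$. Constants never depend on $M$.

**Removing long correlations.** Approximate $\hat\Sigma$ uniformly by a Fejér mean and rescale it. This gives a stationary covariance $\Sigma'$ of some finite range $R_0$ with
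$$\hat\Sigma'\preceq\hat\Sigma\preceq(1+\varepsilon)\hat\Sigma' .$$
Consequently,
$$|u|_\Sigma^2\le|u|_{\Sigma'}^2\le(1+\varepsilon)|u|_\Sigma^2 . \tag{3}$$
Write the initial field as $\xi+\zeta$, with independent Gaussian terms of spectral densities $\hat\Sigma'$ and $\hat\Sigma-\hat\Sigma'$. Set $R=R_0+2t_1r$. Given $\zeta$, the values of the solution on different blocks are independent, both at time $t_0$ and at time $t_1$.

Fix a cube $B$ and let $D=B+[-t_1r,t_1r]^d$. For fields $v$ on $D$, put $|v|_D^2=v^\top(\Sigma'_{DD})^{-1}v$. Then $|\xi_D|_D^2$ is a $\chi^2$ variable with a fixed number of degrees of freedom. The variable $|\zeta_D|_D^2$ is stochastically at most $\varepsilon$ times such a variable. Hence
$$\mathbb P\big(|\xi_D|_D>(1+\sqrt\varepsilon)\ell\big)=o(1/p),\qquad \mathbb P\big(|\zeta_D|_D>2\sqrt\varepsilon\,\ell\big)=o(1/p). \tag{4}$$
We call $\zeta$ *good* for $B$ if $|\zeta_D|_D\le2\sqrt\varepsilon\,\ell$.

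For $t\in\{t_0,t_1\}$, the values $\Phi^t(v)_B$ depend only on $v_D$. Define
$$\mu_t(y)=\min\{|v|_D:\ \Phi^t(v)_B=y\}.$$

**Lemma A.2.** *The function $\mu_t$ is finite and Lipschitz. Given $\zeta$, the vector $\Phi^t(\xi+\zeta)_B$ has a density $\gamma_t^\zeta$ satisfying*
$$C^{-1}e^{-\frac12(\mu_t(y)+|\zeta_D|_D+1)^2}\le\gamma_t^\zeta(y)\le Ce^{-\frac{1-\varepsilon}2(\mu_t(y)-|\zeta_D|_D)_+^2},$$
*where $C$ is independent of $y$ and $\zeta$.*

*Proof.* Close $D$ periodically into a torus, and let $H$ be $\Phi^t$ on this torus. This does not affect the values on $B$. The map $H$ is bi-Lipschitz. Its range is closed, and it is open by invariance of domain, so $H$ is a bijection. Writing $y'$ for the coordinates in $D\setminus B$, we get
$$\mu_t(y)=\min_{y'}|H^{-1}(y,y')|_D ,$$
which is finite and Lipschitz.

The Jacobian of $H^{-1}$ is bounded above and below in absolute value almost everywhere. So a version of $\gamma_t^\zeta(y)$ is within constant factors of
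$$\int e^{-\phi(y')^2/2}\,dy',\qquad \phi(y')=|H^{-1}(y,y')-\zeta_D|_D .$$
Let $\phi$ attain its minimum $\phi_0$ at $y_0'$. Then $|\phi_0-\mu_t(y)|\le|\zeta_D|_D$. We have $\phi\le\phi_0+1$ on a ball of fixed radius around $y_0'$, which gives the lower bound.

By the triangle inequality,
$$2\phi(y')\ge\phi(y')+\phi_0\ge|H^{-1}(y,y')-H^{-1}(y,y_0')|_D\ge 2c\|y'-y_0'\|_2 .$$
Thus $\phi^2\ge(1-\varepsilon)\phi_0^2+\varepsilon c^2\|y'-y_0'\|_2^2$. Integrating gives the upper bound. ∎

**Lemma A.3.** *With $\lambda^2=(1+2\varepsilon)\Lambda$, we have $\mu_{t_0}(y)\le\lambda\,\mu_{t_1}(y)+C$ for all $y$.*

*Proof.* The norm $|v|_D$ is the least value of $|u|_{\Sigma'}$ over all extensions $u$ of $v$ to $\mathbb Z^d$. The minimizing extension is $u=\Sigma'_{\cdot D}(\Sigma'_{DD})^{-1}v$. It is supported in the fixed set $D+[-R_0,R_0]^d$.

Let $v$ attain $\mu_{t_1}(y)$ and let $u$ be this extension. Then $\Phi^{t_0}(\Phi^k(u))_B=y$, so
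$$\mu_{t_0}(y)\le|\Phi^k(u)_D|_D\le|\Phi^k(u)-\Phi^k(0)|_{\Sigma'}+|\Phi^k(0)_D|_D .$$
By (2) and (3), the right side is at most $\lambda|u|_{\Sigma'}+C=\lambda\mu_{t_1}(y)+C$. ∎

### A.4 Proof of Theorem 4.3: upper bound

Fix $\eta$ and $\kappa>(\Lambda-1)_+$. Choose $\varepsilon$ so small that, with $\lambda$ as in Lemma A.3,
$$\max_{0\le s\le1+3\sqrt\varepsilon}\Big[(\lambda s+2\sqrt\varepsilon)^2-(1-\varepsilon)(s-2\sqrt\varepsilon)_+^2\Big]<\kappa . \tag{5}$$
This is possible because the left side tends to $(\Lambda-1)_+$ as $\varepsilon\to0$. Take $R$ as in A.3. Then fix $L$ so that $\pi\ge1-\eta/4$ for large $M$. Use shared lists and $m=\lceil8\eta^{-2}\log(1/\eta)\rceil$.

**The rule.** For each calibration input $X^i$, draw $\zeta^i$ from the conditional law of $\zeta$ given $\Phi^{t_0}(\xi+\zeta)=X^i$. For each batch, draw an independent copy $\zeta^0$ of $\zeta$. Run Algorithm 1 with target $Q(\cdot\mid\zeta^0)$ and input laws $P(\cdot\mid\zeta^i)$. If $\Sigma$ has finite range, we may take $\Sigma'=\Sigma$, and these draws are unnecessary.

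By A.2, $U$ has law $Q(\cdot\mid\zeta^0)$ given the translation and all the $\zeta$'s. So $U\sim Q$ independently of the translation, and the conclusions of Theorem 4.2 hold. By conditional independence of the blocks,
$$g_a=\gamma_{t_1}^{\zeta^0},\qquad g_{a,i}=\gamma_{t_0}^{\zeta^i}.$$

**Finding donors.** Fix a block and let
$$\mathcal Y=\{y:\ \mu_{t_1}(y)\le(1+3\sqrt\varepsilon)\ell\}.$$
If $\zeta^0$ is good, then $g_a$ gives $\mathcal Y$ mass $1-o(1/p)$ by (4). If $\zeta^i$ is good as well, apply Lemmas A.2 and A.3, and then (5) with $s=\mu_{t_1}(y)/\ell$. Since $\ell^2/2=\log p$, this gives
$$g_a\le p^\kappa g_{a,i}\qquad\text{on }\mathcal Y$$
for large $M$.

The pairs $(\zeta^i,X^i)$ are i.i.d. and independent of $\zeta^0$ and of the initial draw $y$. Each $\zeta^i$ is good with probability at least $\frac12$. By Lemma A.1, the block has no donor with probability at most
$$o(1/p)+\exp\big(-N/(4p^\kappa)\big).$$
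Take $N=\lceil8p^\kappa\log p\rceil$. A union bound over at most $p$ blocks gives $\rho=o(1)$. By Theorem 4.2, $n^*(M,\eta)\le mN$ for large $M$. Since $\kappa>(\Lambda-1)_+$ was arbitrary, the upper bound follows. ∎

### A.5 Proof of Theorem 4.3: lower bound

There is nothing to prove if $\Lambda\le1$. Otherwise fix $0<\kappa<\Lambda-1$. Choose a new $\lambda>0$ with $1+\kappa<\lambda^2<\Lambda$, and then $\varepsilon$ with
$$(1-3\varepsilon)(1-4\sqrt\varepsilon)^2\lambda^2>1+\kappa . \tag{6}$$
By (2), there is a sequence of fields $u$, supported in one finite set, such that
$$s:=|u|_\Sigma\to\infty,\qquad |z|_\Sigma\ge\lambda s,\qquad\text{where } z:=\Phi^k(u)-\Phi^k(0).$$
The fields $z$ are also supported in one finite set $W$, and $\|z\|_2\le Cs$. For each $u$, choose $M$ so that $s=(1-4\sqrt\varepsilon+o(1))\ell$.

We will find $\eta>0$ such that $n^*(M,\eta)>p^\kappa$ for all large members of this sequence. Since $n^*$ is nonincreasing in $\eta$, this proves the lower bound. Below, $\|\cdot\|_E$ is the $\ell^2$ norm on a set $E$ of sites.

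**Step 1: an event that is rare at calibration time.** We claim that there is a cube $B$, independent of $s$, with the following property. Put $y=\Phi^{t_1}(u)_B$. For every constant $C_0$ and all large $s$,
$$P\big(\|X_B-y\|_\infty\le C_0\big)\le2e^{-(1-3\varepsilon)\lambda^2s^2/2}. \tag{7}$$

For a cube $W_0\supset W$, set
$$e=\mathbf 1_{W_0}\,\Sigma^{-1}z/|z|_\Sigma .$$
Then $\langle e,z\rangle=|z|_\Sigma$ and $\|e\|_2\le C$. The fields $z$ lie in a fixed finite-dimensional space. We can therefore fix $W_0$ so that $\langle e,\Sigma e\rangle\le1+\varepsilon/2$ for all of them. For $w\sim P_0$ and large $M$, the variance of $\langle e,w\rangle$ is then at most $1+\varepsilon$.

Let $r_0=\max(1,t_0r)$ and $W_i=W_0+[-4r_0i,4r_0i]^d$. Set $B=W_{I+1}$, with $I$ chosen below. For $1\le i\le I$, let $A_i$ be the shell of sites within distance $2r_0$ of both $W_i$ and its complement. These shells are disjoint subsets of $B$.

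Suppose that $\|\Phi^{t_0}(w)_B-y\|_\infty\le C_0$. Put $w^*=\Phi^k(u)$ and $\Delta=w-w^*$. Some $i$ satisfies $\|\Delta\|_{A_i}\le I^{-1/2}\|\Delta\|_B$. Let $w'$ equal $w$ on $W_i$ and $w^*$ elsewhere. Compare $\Phi^{t_0}(w')$ with $\Phi^{t_0}(w^*)$ at a site $x$, according to the position of the cube $x+[-r_0,r_0]^d$:

- If the cube lies in $W_i$, the two values differ by at most $C_0$.
- If it is disjoint from $W_i$, they agree.
- Otherwise it lies in $A_i$, and they differ by at most $C$ times the norm of $\Delta$ on the cube.

Sum the squares and use the lower Lipschitz bound for $\Phi^{t_0}$. This gives
$$\|\Delta\|_{W_0}\le\|w'-w^*\|_2\le CI^{-1/2}\|\Delta\|_B+C' .$$
Here $C$ is independent of $I$, while $C'$ may depend on $B$ and $C_0$ but not on $s$. Since $w=z+\Phi^k(0)+\Delta$, we obtain
$$\langle e,w\rangle\ge\lambda s-CI^{-1/2}(\|w\|_B+s)-C' .$$

Put $C_2^2=4\lambda^2\max_\theta\|\hat\Sigma(\theta)\|$, and fix $I$ with $CI^{-1/2}(C_2+1)\le\varepsilon\lambda/2$. For large $s$, either $\|w\|_B>C_2s$ or $\langle e,w\rangle\ge(1-\varepsilon)\lambda s$.

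The first event has probability at most $2^{\nu|B|/2}e^{-\lambda^2s^2}$, by a Chernoff bound for $\chi^2$. The second has probability at most $\exp\big(-\frac{(1-\varepsilon)^2}{2(1+\varepsilon)}\lambda^2s^2\big)$. Since $(1-\varepsilon)^2\ge(1-3\varepsilon)(1+\varepsilon)$, this proves (7).

**Step 2: a pattern that separates the two times.** List the sites of $B$ as $x_1,\dots,x_b$, with consecutive sites adjacent. Choose pairwise disjoint unit cubes $E_1,\dots,E_b\subset\mathbb R^\nu$ such that every point of $E_i$ is within $C_0$ of $y_{x_i}$. This is possible with $C_0$ depending only on $b$. A field $v$ *contains the pattern* if, for some $x\in V$, we have $v_{x+x_i}\in E_i$ for all $i$.

Let $n\le p^\kappa$. By stationarity, (6) and (7),
$$\mathbb P(\text{some }X^i\text{ contains the pattern})\le2np\,e^{-(1-3\varepsilon)\lambda^2s^2/2}=o(1). \tag{8}$$

In contrast, $Z$ contains the pattern with probability $1-o(1)$. To see this, place at least $cp$ translates of $B$ with gaps $R$. By (4), $\zeta$ is good for all of them with probability $1-o(1)$. By (3), $\mu_{t_1}(y)\le\sqrt{1+\varepsilon}\,s$. Moreover,
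$$\sqrt{1+\varepsilon}\,(1-4\sqrt\varepsilon)+2\sqrt\varepsilon\le1-\sqrt\varepsilon .$$
Since $\mu_{t_1}$ is Lipschitz, Lemma A.2 shows that, given such a $\zeta$, each translate carries the pattern with probability at least $p^{-(1-\sqrt\varepsilon)^2-o(1)}$. These events are conditionally independent, so one of them occurs with probability $1-o(1)$.

**Step 3: hiding a bit.** Partition $\mathbb R^\nu$ into small cubic cells. Let $\psi$ assign independent fair bits to the cells, and let $\sigma\in\{0,1\}$.

In a field $v$, a site $x$ has *type $i$* if $v_x\in E_i$. A site of type $i\ge2$ is *linked* if its neighbour $x^-=x+x_{i-1}-x_i$ has type $i-1$. The *key* of a site of type $i$ is $\psi(v_x)$ if $i<b$, and $\sigma$ if $i=b$. Define
$$\operatorname{bit}_x(v)=\begin{cases}\operatorname{key}_x&\text{if $x$ has type }1,\\ \operatorname{key}_x+\operatorname{key}_{x^-}\bmod2&\text{if $x$ is linked},\\0&\text{otherwise.}\end{cases}$$
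With $e_1$ the first unit vector of $\mathbb R^\nu$, set
$$f_{\sigma,\psi}(v)_x=\Phi(v)_x+\operatorname{bit}_x(v)\,e_1 .$$
This map is $r$-local and translation invariant.

The links divide the typed sites into disjoint chains with consecutive types. The chains containing all types $1,\dots,b$ are exactly the occurrences of the pattern. Suppose that all values under consideration lie in different cells. Then the keys of types below $b$ are independent fair bits, and there are three cases:

- A chain without type $b$ does not involve $\sigma$.
- A chain with types $i,\dots,b$ and $i>1$ has first bit $0$. Its other bits are independent and fair for either value of $\sigma$.
- On a complete chain, the bits are uniform subject to having sum $\sigma$ modulo $2$.

The inputs have densities. So, for fixed $M$ and $n$, all their values lie in different cells with probability tending to one as the cells shrink. Average over $\psi$ and take the cells small enough. By (8), the laws of the calibration data for $\sigma=0$ and $\sigma=1$ are then at total variation distance $o(1)$.

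**Step 4: a surrogate whose radius depends on the bit.** Put $\eta=\alpha2^{-b-1}$, which does not depend on $s$. The law $Q$ has no atoms. By Step 2, we can choose a set $\mathcal E$ of fields containing the pattern with
$$Q(\mathcal E)=\alpha+2\eta .$$
For $v\in\mathcal E$, call the $b$ sites of the first occurrence, in a fixed ordering of $V$, *tested*. Set $G(v)_x=\Phi(v)_x$ at tested sites, and $G(v)_x=\Phi(v)_x+\frac12e_1$ everywhere else. The map $G$ does not depend on $\sigma$ or $\psi$. The score is $1$ if some tested bit is $1$, and at most $\frac12$ otherwise.

If $\sigma=1$, the tested bits have odd sum, so $S=1$ on all of $\mathcal E$.

If $\sigma=0$, the tested bits all vanish with $\psi$-probability $2^{1-b}$ whenever their cells are distinct. For two fields using disjoint sets of cells, these events are independent. Computing first and second moments shows that, as the cells shrink, $Q(S>\frac12)$ converges in $\psi$-probability to
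$$\alpha(1+2^{-b})(1-2^{1-b})\le\alpha-2\eta .$$
For small enough cells, therefore, $q_{1-\alpha+\eta}\le\frac12$ with $\psi$-probability $1-o(1)$.

Now suppose a rule is valid and $\eta$-tight with $n\le p^\kappa$ pairs. For $\sigma=0$, tightness gives $\mathbb P(\hat q>\frac12)\le\eta+o(1)$, averaged over $\psi$. The test input is independent of the data, so by Step 3 the same bound holds for $\sigma=1$. For $\sigma=1$, the average coverage is then at most
$$\mathbb P(\hat q>\tfrac12)+Q(\mathcal E^c)\le1-\alpha-\eta+o(1).$$
This contradicts validity. ∎

### A.6 Proof of Corollary 4.4

Let $u$ be supported in a fixed finite set. Then $\Phi^k(u)-\Phi^k(0)-A^ku$ is uniformly bounded and supported in a fixed finite set. Finitely supported fields are dense in $\ell^2$, so $\Lambda$ is the squared operator norm of $A^k$ for the norm $|\cdot|_\Sigma$. Plancherel's theorem gives the formula.

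In A.5 we can now take $u=su_*$, for one fixed $u_*$ with $|u_*|_\Sigma=1$ and every large real $s$. The lower bound then holds for every large $M$. ∎

### A.7 Proof of Theorem 4.5

Take $R=0$ and disjoint lists, and choose $L$ and $m$ to satisfy Theorem 4.2(iii). The proposal density $g_{a,i}$ is the marginal density of $P$ on $B=B_a$. Let
$$\mathcal Y=\{y:\ y^\top(\Sigma_Q)_{BB}^{-1}\,y\le4\log p\}.$$
The complement of $\mathcal Y$ has $Q$-probability $o(1/p)$.

Every conditional covariance of $Q$ is at least $p^{-C_1}I$, so $g_a\le p^{C}$ everywhere. The other two hypotheses give
$$\det(\Sigma_P)_{BB}\le p^{C},\qquad (\Sigma_P)_{BB}^{-1}\preceq C_1(\Sigma_Q)_{BB}^{-1}.$$
Hence $g_{a,i}\ge p^{-C}$ on $\mathcal Y$. So $g_a\le Kg_{a,i}$ on $\mathcal Y$, where $K$ is a fixed power of $p$.

The earlier blocks of $U$ have their law under $Q$, so $\mathbb E\int_{\mathcal Y^c}g_a=o(1/p)$. Except with probability $o(1/p)$, the initial draw lies in $\mathcal Y$ and $\int_{\mathcal Y}g_a\ge\frac12$. With $N=\lceil4K\log p\rceil$, Lemma A.1 and a union bound give $\rho=o(1)$. Theorem 4.2 then gives $n^*\le mpN$. ∎

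### A.8 Proof of Theorem 4.6

**Comparable covariances.** For integers $l$, put $\tau_h(l)=(e^{\mathrm ihl}-1)/(\mathrm ih)$ and $\tau_0(l)=l$. Apply $\tau_h$ to vectors coordinatewise. A nonzero linear functional of $\mathcal J_hu(x)$ has $P$-variance
$$\sum_\omega a_\omega\,|c(\tau_h(\omega))|^2,$$
where $c$ is a nonzero polynomial of degree at most $2r$ in each variable. Its $Q$-variance is the same sum with $b_\omega$ in place of $a_\omega$.

For $h\le1/r$, the nodes $\tau_h(l)$ with $|l|\le r$ are at least $\frac12$ apart. Also $|\tau_h(l)|\le|l|$ for all $l$. Lagrange interpolation gives
$$|c(\tau_h(\omega))|\le C(1+|\omega|)^{2rd}\max_{\|l\|_\infty\le r}|c(\tau_h(l))| .$$
Both variances are therefore bounded above and below by constant multiples of the square of this maximum. Hence the covariance matrices $\Sigma_P,\Sigma_Q$ of $\mathcal J_hu(x)$ are nonsingular and satisfy
$$\Gamma^{-1}\Sigma_P\preceq\Sigma_Q\preceq\Gamma\Sigma_P,$$
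with $\Gamma\ge1$ independent of $h$ and $x$.

The ratio of the $Q$-density to the $P$-density at $y$ is thus at most
$$\Gamma^{(2r+1)^d/2}\exp\Big(\frac{\Gamma-1}{2}\,y^\top\Sigma_Q^{-1}y\Big).$$
This is at most $K=C\beta^{-C}$ outside a set of $Q$-probability $\beta/8$. If $b_\omega\le a_\omega$ for all $\omega$, then $\Sigma_Q\preceq\Sigma_P$, and the ratio is everywhere at most the constant $K=\Gamma^{(2r+1)^d/2}$.

**The rule.** Run step 2 of Algorithm 1 with the single block $\mathcal J_hu(x)$ and no translation. Complete $U$ from the conditional Gaussian law of $Q$ given $\mathcal J_hU(x)$, and score only the site $x$. Then $U\sim Q$, and a donor's label at $x$ equals $f(U)(x)$. The proof of Theorem 4.2 applies to the error at $x$, with $\pi=1$ and with $\beta$ in place of $\alpha$. This gives (i).

Take $N=\lceil2K\log(8/\beta)\rceil$. Lemma A.1 gives $\rho\le\beta/4$. By Theorem 4.2(ii), statement (ii) fails with probability at most
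$$\mathbb P\big(\mathrm{Bin}(m,3\beta/4)\ge\lfloor\beta(m+1)\rfloor\big).$$
By Chernoff's bound, this is at most $\eta$ for $m=\lceil C\beta^{-1}\log(1/\eta)\rceil$. The same $n=mN$ pairs serve every site, and $n$ has the stated size. ∎
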